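\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma,authoryear]{natbib}

\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\begin{document}

\begin{center}
{\large\bf A Short Proof of Gaussian Approximation\\
for High Dimensional Truncated Means}
\end{center}

\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider $n$ i.i.d.~centered observations in $\R^p$ whose coordinates have a
moment of order $2+\theta$. Lou and Wu showed that the maximum norm of the
truncated sample mean admits a Gaussian approximation even when $\log p$ grows
like a power of $n$. We give a short, self-contained proof. Its main step shows
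that exchanging one truncated observation for a Gaussian vector costs at most a
fixed shift of the threshold. No central limit, Gaussian comparison or
anti-concentration theorem is quoted. The resulting bound holds at every
truncation level and improves the rate given by the original proof.
\end{abstract}

\section{Introduction}

Suppose that $X_1,\ldots,X_n$ are independent copies of a centered random vector
in $\R^p$, $p\geq 2$, with covariance matrix $\Sigma$. Let $Y\sim N(0,\Sigma)$ and
$|x|_\infty=\max_j|x_j|$. When the coordinates have only polynomial moments,
Gaussian approximation of the sample mean in this norm can fail once $p$ exceeds
a power of $n$. For this reason \citet{LW} clipped each coordinate at a level
$\kappa$ before averaging. For the resulting mean $\hat\mu_\kappa$ and a suitable
$\kappa$, their Theorem 2.1 asserts that
\begin{equation}
\label{rho}
\rho_{n,\kappa}:=\sup_{t\in\R}\big|\Prob(\sqrt n|\hat\mu_\kappa|_\infty\leq t)
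-\Prob(|Y|_\infty\leq t)\big|\to 0,
\end{equation}
provided that the variances are bounded away from zero and, for some
$0<\theta\leq1$,
\begin{equation}
\label{growth}
\Delta_n:=\frac{M_\theta^2(\log p)^{4+3\theta}}{n^\theta}\to0,
\qquad\text{where } M_\theta=\max_{j\leq p}\E|X_{1j}|^{2+\theta}.
\end{equation}

Their proof rests on three outside results. The central limit theorem of
\citet{CCK17} is applied to the recentered truncated sum. An anti-concentration
inequality then removes the bias, and a Gaussian comparison inequality restores
the covariance, both taken from \citet{CCK13}. In the first step one may now use
the sharp theorem for bounded summands of \citet{CCKK} and \citet{HC}, but that
theorem has a long proof, and the other two steps remain. Related approximations
were obtained for trimmed and winsorized means by \citet{Resende} and \citet{KP},
and for dependent data by \citet{Xu}.

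In Section \ref{sectionGA} we prove (\ref{rho}) by comparing the uncentered
truncated sum directly with $Y$. As test function we use
$f(x)=(1+\sum_j e^{x_j})^{-1}$, with the data measured in units of $\kappa$.
Adding one summand multiplies $f$ by $1/(1+A)$, where $A$ is a weighted sum of
functions of single coordinates. A geometric series therefore takes the place of
the multivariate Taylor formula, and one moment estimate covers the bias, the
change of covariance and the cubic remainder. The error is then dominated by the
effect of a deterministic shift of the threshold (Proposition \ref{swap}). Shifts
add up over the $n$ summands, so there is no recursive inequality to solve and
no smoothing parameter to optimize. Section \ref{sectionSCI} gives the
consequence for confidence intervals. The one Gaussian estimate that we need is
proved in the Appendix.

Several ingredients come from earlier work. Exchanging summands one at a time is
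the method of \citet{Lindeberg}, which \citet{Chatterjee} applied to smoothed
maxima. The combination of smoothing with anti-concentration, and the use of
exponential weights to obtain bounds in terms of coordinatewise moments, follow
\citet{CCK13,CCK17}. The function $f$ is the logit smoother of \citet{McFadden}.
It was used for Gaussian approximation by \citet{GZ} and \citet{CCKK}. The
closest precedent for our shift is in \citet{HC}, who absorb a Taylor error along
a continuous interpolation by an implicitly defined, state dependent displacement
of the thresholds. Lemma \ref{lipschitz} is a smoothed form of the inequality of
\citet{Nazarov}; see \citet{CCKnote}. A proof of that inequality by one Gaussian
integration by parts with softmax weights appears in
\citet[Section 2.1]{Intrinsic}, and our proof of the lemma is a variant of that
argument. What we add is Proposition \ref{swap} and the short route from it to
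(\ref{rho}).

\section{The truncated sample mean and a direct Gaussian approximation}
\label{sectionGA}

For $\kappa>0$ write $t_\kappa(x)=(x\wedge\kappa)\vee(-\kappa)$, applied to vectors
coordinate by coordinate, and put
$\hat\mu_\kappa=n^{-1}\sum_{i=1}^n t_\kappa(X_i)$. For $x\in\R^d$ define
\begin{equation}
\label{deff}
f(x)=\frac{1}{1+\sum_{j=1}^d e^{x_j}},\qquad \pi_j(x)=e^{x_j}f(x),
\qquad\text{so that }\sum_{j=1}^d\pi_j=1-f.
\end{equation}
A scalar added to a vector is added to each coordinate. For a random vector $W$
let $F_W(t)=\E f(W-t)$, a smoothed version of $\Prob(\max_j W_j\leq t)$.

\begin{thm}
\label{main}
Suppose that $\E X_1=0$, $\min_{j\leq p}\E X_{1j}^2\geq b>0$ and $M_\theta<\infty$,
where $0<\theta\leq1$. There is an absolute constant $C$ such that, for all
$n\geq1$, $p\geq2$ and $\kappa>0$,
\begin{equation}
\label{bound}
\rho_{n,\kappa}\leq C\sqrt{\frac{\log p}{b}}
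\left(\frac{\kappa\log p}{\sqrt n}+\frac{\sqrt n\,M_\theta}{\kappa^{1+\theta}}\right).
\end{equation}
In particular, for fixed $b$ and $\kappa\asymp(nM_\theta/\log p)^{1/(2+\theta)}$ we
have $\rho_{n,\kappa}=O(\Delta_n^{1/(4+2\theta)})$, so (\ref{growth}) implies
(\ref{rho}).
\end{thm}

\begin{proof}
Put $q=2+\theta$, $d=2p$, $m=M_\theta/\kappa^q$ and
$\xi_i=(X_i,-X_i)/\kappa\in\R^d$, so that $\E|\xi_{ij}|^q\leq m$. Let
$V_1,\ldots,V_n$ be i.i.d.~$N(0,\Cov(\xi_1))$ vectors independent of the data, and
set
\[
S=\sum_{i=1}^n t_1(\xi_i),\qquad G=\sum_{i=1}^n V_i.
\]
Then $\max_jS_j=n|\hat\mu_\kappa|_\infty/\kappa$, while $\max_jG_j$ has the law of
$\sqrt n|Y|_\infty/\kappa$. Thus $\rho_{n,\kappa}$ is the Kolmogorov distance
between these two maxima. Each $G_j$ has variance at least $nb/\kappa^2$, so by
Lemma \ref{lipschitz} the function $F_G$ is Lipschitz with constant
\[
D=\kappa\sqrt{2\log(2d)/(nb)}.
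\]
Let $K\geq1$ be the constant of Proposition \ref{swap}. We may assume $Km\leq1$.
Otherwise $b\leq M_\theta^{2/q}$ gives
$M_\theta/(\sqrt b\,\kappa^{q-1})\geq m^{1-1/q}\geq1/K$, and (\ref{bound}) is trivial
for $C\geq2K$.

We first compare $F_S$ with $F_G$. For $0\leq i\leq n$ let
\[
T_i=\sum_{l\leq i}\big(t_1(\xi_l)+Km\big)+\sum_{l>i}V_l-t.
\]
For $i\geq1$ the vector $w=T_{i-1}-V_i$ is independent of $(\xi_i,V_i)$.
Conditioning on it, Proposition \ref{swap} gives $\E f(T_i)\leq\E f(T_{i-1})$.
Hence $F_S(t-Knm)\leq F_G(t)$, and with $-Km$ in place of $Km$ we get
$F_G(t)\leq F_S(t+Knm)$. Since $t$ is arbitrary, $F_S(t)$ lies between
$F_G(t-Knm)$ and $F_G(t+Knm)$, and so
\begin{equation}
\label{smoothed}
\sup_{t\in\R}|F_S(t)-F_G(t)|\leq DKnm.
\end{equation}

It remains to remove the smoothing. With $h=\log d$, definition (\ref{deff}) gives
\[
f(x-h)-f(x)=(1-1/d)\,f(x-h)\,\big(1-f(x)\big).
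\]
If $\max_jx_j\leq0$, then $f(x-h)\geq1/2$ and the right side is at least
$(1-f(x))/4$. If $\max_jx_j>0$, then $1-f(x)\geq1/2$ and it is at least
$f(x-h)/4\geq f(x)/4$. In both cases
$|\mathbf 1\{\max_jx_j\leq0\}-f(x)|\leq4(f(x-h)-f(x))$. Therefore, for any random
vector $W$,
\[
\big|\Prob(\max_jW_j\leq t)-F_W(t)\big|\leq4\big(F_W(t+h)-F_W(t)\big).
\]
The right side is at most $4Dh$ for $W=G$, and by (\ref{smoothed}) it is at most
$4Dh+8DKnm$ for $W=S$. Adding these two bounds to (\ref{smoothed}), we obtain
\[
\rho_{n,\kappa}\leq D\,(8\log d+9Knm),
\]
which implies (\ref{bound}) because $\log(2d)\leq3\log p$. For the stated choice
of $\kappa$, both terms of (\ref{bound}) have the order
$\kappa(\log p)^{3/2}/\sqrt n\asymp\Delta_n^{1/(4+2\theta)}$.
\end{proof}

\begin{rmk}
The law of $X_1$, and with it $p$ and $M_\theta$, may depend on $n$, and $\Sigma$
may be singular. The truncation level of \citet{LW} is the one that balances the
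smoothing width $\log d$ against the total shift $Knm$. Their proof ends with a
bound of order $n^{-1}+\Delta_n^{1/(6+3\theta)}$, in place of
$\Delta_n^{1/(4+2\theta)}$ above.
\end{rmk}

\begin{prop}
\label{swap}
There is an absolute constant $K\geq1$ with the following property. Let
$2\leq q\leq3$, and let $\xi\in\R^d$ be a centered random vector with covariance
matrix $\Gamma$ and $\max_j\E|\xi_j|^q\leq m\leq1/K$. Let $U=t_1(\xi)$ and
$V\sim N(0,\Gamma)$. Then, for every $w\in\R^d$,
\begin{equation}
\label{sandwich}
\E f(w+U+Km)\leq\E f(w+V)\leq\E f(w+U-Km).
\end{equation}
\end{prop}

\begin{proof}
Until $K$ is chosen we use only $m\leq1$, and all constants in $O(\cdot)$ are
absolute. Let $W$ be either $U$ or $V$, and put $a_j=e^{W_j}-1$. We claim that in
both cases, for all $j$ and $k$,
\begin{equation}
\label{moments}
\E a_j=\tfrac12\Gamma_{jj}+O(m),\quad
\E a_ja_k=\Gamma_{jk}+O(m),\quad
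\E|a_j|^3e^{|W_k|}=O(m).
\end{equation}
For real $x,y$ and $z=|x|\vee|y|$, Taylor's formula for the exponential bounds
each of
\[
|e^x-1-x-x^2/2|,\qquad|(e^x-1)(e^y-1)-xy|,\qquad|e^x-1|^3e^{|y|}
\]
by $z^3e^{4z}$. This proves (\ref{moments}) for $W=V$, since each $V_j$ has a
standard deviation $\tau\leq m^{1/q}\leq1$, whence
$\E|V_j|^3e^{4|V_j|}=O(\tau^3)=O(m)$. For $W=U$ take $z=|\xi_j|\vee|\xi_k|$ and
consider
\[
a_j-\xi_j-\xi_j^2/2,\qquad a_ja_k-\xi_j\xi_k,\qquad|a_j|^3e^{|U_k|}.
\]
If $z\leq1$, neither coordinate is truncated and these quantities are $O(z^3)$. If
$z>1$, they are $O(z^2)$ because $|U|_\infty\leq1$. So they are always $O(z^q)$,
and $\E z^q\leq2m$ gives (\ref{moments}).

Now fix $w$ and write $\pi_j=\pi_j(w)$ and $s=\sum_j\pi_j<1$. By (\ref{deff}),
\[
H(u):=\frac{f(w+u)}{f(w)}=\frac{1}{1-s+\sum_j\pi_je^{u_j}}.
\]
With $A=\sum_j\pi_ja_j$ we therefore have
\[
H(W)=\frac1{1+A}=1-A+A^2-A^3H(W).
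\]
Jensen's inequality with the weights $1-s,\pi_1,\ldots,\pi_d$, applied to $|y|^3$
and to $1/y$, gives
\[
|A|^3H(W)\leq\Big(\sum_j\pi_j|a_j|^3\Big)\Big(1-s+\sum_k\pi_ke^{-W_k}\Big).
\]
The weights are not random, so (\ref{moments}) yields
\[
\E H(W)=1-\frac12\sum_j\pi_j\Gamma_{jj}+\sum_{j,k}\pi_j\pi_k\Gamma_{jk}+O(sm)
\]
for both choices of $W$. Thus $|\E H(U)-\E H(V)|\leq C_0sm$ with an absolute
constant $C_0\geq1$.

The same factor $s$ appears when $U$ is shifted. For $|c|\leq1$ we have
$|U+c|_\infty\leq2$, and hence
\[
-\frac{\partial}{\partial c}H(U+c)=H(U+c)^2\sum_j\pi_je^{U_j+c}\geq e^{-6}s.
\]
Choose $K=e^6C_0$. Since $Km\leq1$, it follows that
\begin{align*}
\E H(U+Km)&\leq\E H(U)-C_0sm\leq\E H(V),\\
\E H(U-Km)&\geq\E H(U)+C_0sm\geq\E H(V).
\end{align*}
Multiplying by $f(w)$ gives (\ref{sandwich}).
\end{proof}

\section{Coverage of Simultaneous Confidence Intervals}
\label{sectionSCI}

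Now let the observations have an unknown mean $\mu$, and suppose that $X_1-\mu$
satisfies the assumptions of Theorem \ref{main}. For $0<\alpha<1$ let
$c_{1-\alpha}$ be the $(1-\alpha)$ quantile of $|Y|_\infty$. When $\Sigma$ is known,
the confidence region of \citet{LW} is
\[
\mathcal C_{\alpha,\kappa}=\Big\{\nu\in\R^p:
\Big|\sum_{i=1}^nt_\kappa(X_i-\nu)\Big|_\infty\leq\sqrt n\,c_{1-\alpha}\Big\}.
\]
It is a product of intervals, because the $j$-th coordinate of the sum is a
monotone function of $\nu_j$ alone. Every $Y_j$ has positive variance, so
$|Y|_\infty$ has no atoms and $\Prob(|Y|_\infty\leq c_{1-\alpha})=1-\alpha$. Theorem
\ref{main}, applied to $X_i-\mu$ with fixed $b$ and
$\kappa\asymp(nM_\theta/\log p)^{1/(2+\theta)}$, then gives
\[
\sup_{0<\alpha<1}\big|\Prob(\mu\in\mathcal C_{\alpha,\kappa})-(1-\alpha)\big|
=O\big(\Delta_n^{1/(4+2\theta)}\big).
\]

\section{Appendix}

The following lemma supplies the Lipschitz constant in the proof of Theorem
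\ref{main}. It uses Gaussian integration by parts: if $G$ is a centered Gaussian
vector and $g$ is a bounded $C^1$ function with bounded gradient, then
\begin{equation}
\label{ibp}
\E\,G_jg(G)=\sum_k\Cov(G_j,G_k)\,\E\,\partial_kg(G).
\end{equation}
This holds for singular covariance matrices too, as one sees by writing $G$ as a
linear image of a standard normal vector and integrating by parts in each
variable.

\begin{lem}
\label{lipschitz}
Let $G\in\R^d$ be a centered Gaussian vector whose coordinates have standard
deviations $\sigma_j\geq\sigma>0$. Then $0\leq F_G'(t)\leq\sqrt{2\log(2d)}/\sigma$
for all $t\in\R$.
\end{lem}

\begin{proof}
Write $\pi_j=\pi_j(G-t)$. Differentiating (\ref{deff}) gives
\[
F_G'(t)=\E\Big[\Big(1-\sum_j\pi_j\Big)\sum_k\pi_k\Big]\geq0,\qquad
\partial_k\pi_j=\pi_j\big(\mathbf 1\{j=k\}-\pi_k\big).
\]
By (\ref{ibp}) and $\Cov(G_j,G_k)\leq\sigma_j\sigma_k$,
\begin{align*}
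\E\sum_j\pi_j\frac{G_j}{\sigma_j}
&=\E\Big[\sum_j\sigma_j\pi_j-\sum_{j,k}\frac{\Cov(G_j,G_k)}{\sigma_j}\pi_j\pi_k\Big]\\
&\geq\E\Big[\Big(1-\sum_j\pi_j\Big)\sum_k\sigma_k\pi_k\Big]\geq\sigma F_G'(t).
\end{align*}
The left side is at most $\E Z$, where $Z=\max_j|G_j|/\sigma_j$. Finally
$e^{\lambda\E Z}\leq\E e^{\lambda Z}\leq2d\,e^{\lambda^2/2}$ for $\lambda>0$, and the
choice $\lambda=\sqrt{2\log(2d)}$ gives $\E Z\leq\sqrt{2\log(2d)}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Lou and Wu(2017)]{LW}
Z.~Lou and W.~B. Wu.
Simultaneous inference for high dimensional mean vectors.
arXiv:1704.04806, 2017.

\bibitem[Chernozhukov et~al.(2017a)]{CCK17}
V.~Chernozhukov, D.~Chetverikov and K.~Kato.
Central limit theorems and bootstrap in high dimensions.
\emph{Ann. Probab.}, 45:2309--2352, 2017a.

\bibitem[Chernozhukov et~al.(2013)]{CCK13}
V.~Chernozhukov, D.~Chetverikov and K.~Kato.
Gaussian approximations and multiplier bootstrap for maxima of sums of
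high-dimensional random vectors.
\emph{Ann. Statist.}, 41:2786--2819, 2013.

\bibitem[Chernozhukov et~al.(2026)]{CCKK}
V.~Chernozhukov, D.~Chetverikov, K.~Kato and Y.~Koike.
Sharp high-dimensional Gaussian approximations over rectangles without
covariance restrictions.
arXiv:2611.21474, 2026.

\bibitem[He and Cheng(2026)]{HC}
H.~He and G.~Cheng.
The optimal rate in the high-dimensional central limit theorem for rectangles.
arXiv:2612.19649, 2026.

\bibitem[Resende(2024)]{Resende}
L.~Resende.
Robust high-dimensional Gaussian and bootstrap approximations for trimmed
sample means.
arXiv:2410.22085, 2024.

\bibitem[Kock and Preinerstorfer(2025)]{KP}
A.~B. Kock and D.~Preinerstorfer.
High-dimensional Gaussian and bootstrap approximations for robust means.
Preprint, 2025.

\bibitem[Xu et~al.(2026)]{Xu}
H.~Xu, S.~Guerrier, R.~Li and Y.~Ke.
On tail-robust autocovariance matrix estimation for high-dimensional and
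potentially nonstationary time series.
arXiv:2609.04418, 2026.

\bibitem[Lindeberg(1922)]{Lindeberg}
J.~W. Lindeberg.
Eine neue Herleitung des Exponentialgesetzes in der
Wahrscheinlichkeitsrechnung.
\emph{Math. Z.}, 15:211--225, 1922.

\bibitem[Chatterjee(2005)]{Chatterjee}
S.~Chatterjee.
A simple invariance theorem.
arXiv:math/0508213, 2005.

\bibitem[McFadden(1989)]{McFadden}
D.~McFadden.
A method of simulated moments for estimation of discrete response models
without numerical integration.
\emph{Econometrica}, 57:995--1026, 1989.

\bibitem[Gao and Zhang(2026)]{GZ}
Z.~Gao and W.~Zhang.
Cubic-root Gaussian approximation under unrestricted covariance.
arXiv:2608.30221, 2026.

\bibitem[Nazarov(2003)]{Nazarov}
F.~Nazarov.
On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian
measure.
In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math.
1807, pages 169--187. Springer, 2003.

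\bibitem[Chernozhukov et~al.(2017b)]{CCKnote}
V.~Chernozhukov, D.~Chetverikov and K.~Kato.
Detailed proof of Nazarov's inequality.
arXiv:1711.10696, 2017b.

\bibitem[arXiv:2612.24214(2026)]{Intrinsic}
\emph{Intrinsic geometry for Gaussian anti-concentration, bootstrap and
approximations}.
arXiv:2612.24214, 2026.

\end{thebibliography}
\end{document}
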